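# Optimal Scheduling of Source Weights in Multi-Source Transfer Learning: Heat Flow and Random Walks on the Task Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of multi-source transfer learning usually optimize source weights as constants, whereas training pipelines vary them over time. We determine what time-varying weights can achieve. We work in the Gaussian limit of regular parametric models, with task similarity described by a weighted graph. The last iterate of gradient flow under nonnegative scalar weights is compared with the best of *all* estimators, and two main results follow. 1) When the tasks share a Fisher information matrix, a closed-form schedule is exactly optimal: the heat kernel of the task graph, read backward from the end of training. Optimal static weights can be worse by a factor proportional to the ratio of total to target sample size. 2) For $K$ sources with arbitrary, possibly non-commuting, information matrices, a random-walk schedule is within a factor $K+2$ of optimal, and no schedule can guarantee a factor below $K$. For every individual graph, a capacity determines the worst-case factor up to a universal constant. The factor is at most 2 for exchangeable or drifting tasks. These schedules depend on neither the dimension nor the Fisher information.

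## I. Introduction

Transfer learning compensates for scarce target data by drawing on related source tasks. The most common mechanism trains one model on a weighted sum of the task losses. Zhang et al. [1] recently optimized this mechanism jointly over source weights and transfer quantities. Their framework, UOWQ, shows that all samples should be used and obtains the weights from a quadratic program.

A constant weight has a structural limitation. A source can be reliable in one parameter direction and harmful in another, yet it receives a single number. The statistically optimal estimator instead applies a $d\times d$ matrix to each source, built from the information matrices of all tasks.

In practice, weights also change during training. Fine-tuning, mid-training and replay are all weight schedules, and the experiments of [1] favor dynamically updated weights over static ones. This raises a question that a static analysis cannot answer: **can scalar weights, varied over time, do the work of the optimal matrix weights?**

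In this work, we answer the question with matching upper and lower bounds, collected in Table I. Our contributions are the following.

- **An exactly optimal schedule.** Under a common Fisher matrix, which is the regime of [1], the time-reversed heat kernel attains the smallest error of any estimator. We also determine the loss from using a fixed number of stages.
- **A sharp theory for arbitrary Fisher information.** Our main theorem characterizes, for every task graph, the worst-case gap between the best schedule and the best estimator. The upper bounds use schedules that ignore the information matrices. The lower bounds hold even for schedules that know them.
- **Algorithms.** The schedules require only computations on the task graph. For exchangeable or drifting tasks, one training run is near-optimal for every task in turn.

**Table I.** Worst-case ratio to the error of the best estimator. Here $N_0$ and $N$ are the target and total sample sizes, and $M$ is defined in (8).

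| Weights | Information matrices | Ratio |
|---|---|---|
| Static, with optimal quantities | Proportional | $\Theta(N/N_0)$ |
| $m$ stages, $m$ fixed | Proportional | $\Theta((N/N_0)^{1/m})$ |
| Heat schedule | Proportional | $1$ |
| Random walk, exchangeable or drifting tasks | Arbitrary | At most $2$ |
| Best schedule, given graph | Arbitrary | Between $M$ and $36M+2$ |
| Best schedule, worst graph | Arbitrary | Between $K$ and $K+2$ |

Section II discusses earlier work, and Section III sets up the problem. Section IV states the results, and Section V turns them into algorithms. All proofs are in the appendices.

## II. Related Work

### A. Multi-Source Transfer Learning

Optimal constant weights or quantities are derived in [1]–[4]. Wu et al. [5] characterize minimax and ridge risks for data mixtures that share one regression function. Shabanzadeh et al. [6] analyze a two-step ridge transfer estimator. Our benchmark is the classical graph-regularized estimator [7], which maintains one coupled model per task. Its representation by a Laplacian resolvent appears in multi-task averaging [8].

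### B. Task Weighting

Kotha and Liang [9] find empirically that replaying source data improves fine-tuning. Rukhovich et al. [10] study the same controlled gradient flow as we do and obtain a local optimality condition through Lie brackets. Mori et al. [11] apply optimal control to online teacher–student models. Wen et al. [12] design data schedules together with learning rates. Those works compare schedules with one another, whereas we compare them with all estimators.

### C. Transfer Learning Theory

The closest guarantee known to us concerns a single task. Ali et al. [13] show that early-stopped gradient flow is within a factor 1.69 of ridge regression. Neu and Rosasco [14] recover ridge regression by averaging iterates, using a resolvent identity related to the one behind Theorem 5. Dimension-free rates for random task orderings [15], [16] concern the training loss of jointly realizable tasks. Random-walk gradient methods [17] aim at the minimizer of the pooled loss.

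Our proofs borrow several established ideas: random evolutions [18], the resistance curvature of a graph [19], Maz'ya's capacitary approach to Hardy inequalities [20], and time changes by inverse subordinators [21].

## III. Preliminaries

### A. K-L Divergence-Based Measure

Let $V=\{0,\dots,K\}$ index the tasks, where $0$ is the target and $K\ge1$. Task $k$ has parameter $\theta_k\in\mathbb R^d$ and negative log-likelihood

$$\ell_k(\theta)=\tfrac12\theta^\top H_k\theta-b_k^\top\theta,\qquad b_k=H_k\theta_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,H_k),\tag{1}$$

with independent noises. The information matrices satisfy only $H_k\succeq0$ and $\sum_kH_k\succ0$. In particular, each task may have fewer samples than parameters.

Let $J\succ0$ be the Fisher information of the target test distribution. We measure an estimator by

$$\mathcal K(\hat\theta)=\sup_{\theta_0}\ \tfrac12\,\mathbb E\big[(\hat\theta-\theta_0)^\top J(\hat\theta-\theta_0)\big].\tag{2}$$

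The expectation covers the noise, any randomness of the estimator, and the task discrepancies defined below. In Gaussian linear regression with fixed designs, (1) is exact and the loss in (2) is the K-L divergence. Proposition 3 treats other models.

### B. The Task Graph

Let $c_{jk}=c_{kj}\ge0$ be the conductances of a connected graph on $V$, and let $L$ be its Laplacian. For scalar- or vector-valued functions on $V$, write

$$(Lf)_k=\sum_jc_{kj}(f_k-f_j),\qquad \mathcal E(f,g)=\langle f,Lg\rangle,\qquad \mathcal E(f)=\sum_{j<k}c_{jk}|f_j-f_k|^2.$$

We also write $\|\sigma\|_*^2=\langle\sigma,L^+\sigma\rangle$, where $L^+$ is the pseudoinverse.

**Definition 1 (Task graph model).** The discrepancies $\delta_k=\theta_k-\theta_0$ are independent of the noise and have density proportional to $\exp(-\mathcal E(\delta)/2)$, with $\delta_0=0$.

A star with $c_{0k}=\tau_k^{-2}$ gives independent discrepancies $\delta_k\sim\mathcal N(0,\tau_k^2I)$. A complete graph with equal conductances gives exchangeable tasks. A path describes drift, and a tree describes a hierarchy. In general, $\mathbb E|\theta_j-\theta_k|^2=dR_{jk}$, where $R_{jk}=\|e_j-e_k\|_*^2$ is the effective resistance.

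For $B\subseteq V\setminus\{0\}$, define the capacity

$$\operatorname{Cap}(B)=\min\{\mathcal E(p):p_0=0,\ p=1\text{ on }B\}.$$

We use the following standard facts [22].

- $R$ is a metric, and $\sum_{j<k}c_{jk}R_{jk}=K$ (Foster's theorem).
- Capacity is monotone and subadditive, and $\operatorname{Cap}(\{k\})=1/R_{0k}$.
- The minimizer $p$ takes values in $[0,1]$. On $V\setminus\{0\}$, the function $Lp$ is nonnegative, is supported on $B$, and has total mass $\operatorname{Cap}(B)$.

### C. Problem Formulation

Let $\mathbf H=\operatorname{diag}(H_0,\dots,H_K)$, and let $G$ be the $(0,0)$ block of $(L\otimes I+\mathbf H)^{-1}$. The following benchmark is standard.

**Lemma 2** (proved in Appendix A). *The minimum of $\mathcal K$ over all estimators is $\mathcal K^*=\frac12\operatorname{tr}(JG)$.*

A **schedule** is a bounded measurable function $w:[0,\infty)\to[0,\infty)^V$ of the *remaining* training time $s$. It may be random, independently of the data and the discrepancies. A run of length $T$ follows the gradient flow

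$$-\frac{d\theta}{ds}=-\sum_kw_k(s)\nabla\ell_k(\theta),\qquad s\text{ decreasing from }T\text{ to }0.\tag{3}$$

Let $\Phi'=-\sum_kw_k(s)H_k\Phi$ with $\Phi(0)=I$. We call $w$ *admissible* if $\int_0^\infty\|\Phi\|\,ds<\infty$ almost surely, and we consider only such schedules. As $T\to\infty$, the last iterate then has a limit $\hat\theta_w$ that does not depend on the initialization. Constant schedules give the weighted maximum likelihood estimators of [1].

Our goal is to minimize $\mathcal K(\hat\theta_w)/\mathcal K^*$. A standard argument links this problem to the asymptotic setting of [1].

**Proposition 3** (proved in Appendix B). *Let task $k$ have $N_k$ i.i.d. samples from a model $P^{(k)}_\theta$ on a finite alphabet. Assume that the probabilities are positive and $C^3$ on a compact parameter set, and that the target model is identifiable. Let $J_k$ be the Fisher matrices at an interior point $\theta^\circ$, with $J_0\succ0$. Suppose that $N_k/n\to\nu_k>0$ and $\theta_k=\theta^\circ+h_k/\sqrt n$, where the differences $h_k-h_0$ follow Definition 1. Put $H_k=\nu_kJ_k$ and $J=J_0$, and use the loss*

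$$\min\{A,\ nD(P^{(0)}_{\theta_0}\|P^{(0)}_{\hat\theta})\}.$$

*(a) Run (3) with the true negative log-likelihoods and weights $w/n$, starting from a $\sqrt n$-consistent estimator. As $n$, then $T$, then $A$ tend to infinity, the expected loss tends to $\mathcal K(\hat\theta_w)$.*

*(b) For any estimator sequence, take the largest expected loss over $|h_0|\le c$. As $n$, then $c$, then $A$ tend to infinity, its lower limit is at least $\mathcal K^*$.*

## IV. Theoretical Characterization of Optimal Weight Schedules

Sections IV-A and IV-B assume $H_k=N_kJ$ with $N_k>0$, and put $N=\sum_kN_k$. We describe a schedule there by its mixture $\alpha_k=N_kw_k$, with time normalized so that $\sum_k\alpha_k(s)=1$. Section IV-C drops this assumption.

### A. Single-Source Transfer Learning

**Theorem 4** (proved in Appendix C). *Let $K=1$ and $\delta_1\sim\mathcal N(0,\tau^2I)$. For every $J$, with eigenvalues $\lambda_1,\dots,\lambda_d$, the schedule*

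$$\alpha_1(s)=\frac{N_1}{N}\left(1-e^{-(1/N_0+1/N_1)s/\tau^2}\right)\tag{4}$$

*satisfies*

$$\mathcal K(\hat\theta_w)=\mathcal K^*=\frac12\sum_{i=1}^d\left(N_0+\frac{N_1}{1+N_1\tau^2\lambda_i}\right)^{-1}.\tag{5}$$

Training starts on the pooled data and ends on the target alone. A direction of curvature $\lambda$ remembers roughly the last $1/\lambda$ units of training, so each direction sees a different part of the schedule. Under (4), direction $i$ receives the effective source weight $1/(1+N_1\tau^2\lambda_i)$.

The optimal static weight of [1], for the expected discrepancy, is the same expression with $\lambda_i$ replaced by $\operatorname{tr}(J)/d$. By strict concavity of the summand in (5), its error is strictly larger unless $J$ is a multiple of the identity.

### B. Multi-Source Transfer Learning

Let $Q=\operatorname{diag}(N_0,\dots,N_K)^{-1}L$. Then $-Q$ generates a Markov chain on the tasks.

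**Theorem 5** (proved in Appendix C).

*(a) For every task graph, the heat schedule*

$$\alpha_k(s)=(e^{-sQ})_{0k}\tag{6}$$

*attains $\mathcal K^*$ for all $d$ and $J$. Up to null sets, it is the only deterministic normalized schedule that does so.*

*(b) Suppose instead that the covariance of the discrepancies is multiplied by $\psi(\lambda)/\lambda$ on each $\lambda$-eigenspace of $J$. Here $\psi$ is a nonzero Bernstein function, such as $\lambda^\beta$ with $0\le\beta\le1$. Let $\Sigma_t$ be the possibly killed subordinator with $\mathbb Ee^{-\lambda\Sigma_t}=e^{-t\psi(\lambda)}$, and put $E_s=\inf\{t:\Sigma_t>s\}$. Then $\alpha_k(s)=\mathbb E(e^{-E_sQ})_{0k}$ is optimal among all estimators, for all $d$ and $J$.*

Since (6) is optimal among all estimators, no rule for selecting samples can improve on it.

We next quantify the loss of coarser pipelines. An *$m$-stage schedule* is constant on each of at most $m$ intervals.

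**Proposition 6** (proved in Appendix D). *Put $\rho=(N/N_0)^{1/m}$. Some $m$-stage schedule satisfies $\mathcal K(\hat\theta_w)\le3.5\,\rho\,\mathcal K^*$ for all $J$. Conversely, for every integer $\rho\ge2$ and every $\epsilon>0$, there is an instance with $m$ sources on which every $m$-stage schedule satisfies*

$$\mathcal K(\hat\theta_w)\ge\Big(\frac{\rho+m}{m+1}-\epsilon\Big)\mathcal K^*.$$

Thus static weights can lose a factor of order $N/N_0$, and reducing the transfer quantities only adds variance. Pretraining followed by fine-tuning can lose a factor of order $\sqrt{N/N_0}$.

**Remark 7 (Connection to Prior Work).** For $\psi\equiv1$, the discrepancies are isotropic in the Fisher metric. Theorem 5(b) then gives the constant mixture $e_0^\top(I+Q)^{-1}$. This solves the quadratic program of [1] with its matrix $\Theta^\top J\Theta$ replaced by its expectation. UOWQ is therefore the endpoint $\beta=0$ of a family of optimal schedules.

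### C. Arbitrary Fisher Information

Under covariate shift, or with few samples per task, the matrices $H_k$ need not be proportional or even commute. Define the **price of scalar weighting** on a task graph by

$$\Gamma=\sup_{d,\,H_0,\dots,H_K,\,J}\ \inf_w\ \frac{\mathcal K(\hat\theta_w)}{\mathcal K^*}.$$

It is not evident that $\Gamma$ is finite, since the supremum allows all dimensions and condition numbers.

The heat schedule mixes tasks according to the law of a random walk. We now follow a single path of a walk instead. Let $X_s$ start at $0$ and jump from $k$ to $j$ at rate $c_{kj}$.

**Theorem 8** (proved in Appendix E). *Suppose that some probability vector $q$ satisfies $(Rq)_0=\max_k(Rq)_k$. Then the schedule $w_k(s)=\mathbf 1\{X_s=k\}$ satisfies, for all $d$ and all information matrices,*

$$\mathbb E\big[(\hat\theta_w-\theta_0)(\hat\theta_w-\theta_0)^\top\big]\preceq2G.$$

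The condition holds for any number of tasks in each of the following cases.

- The tasks are exchangeable. Take $q$ uniform.
- The graph is a path with arbitrary conductances. Put mass $1/2$ on each end.
- The graph is a rooted tree, and the target is at maximal resistance from the root. Put all mass on the root. Unobserved ancestors are tasks with $H_k=0$.

For general graphs, distant sources are retired before training ends. Let $t(s)=\int_0^s\mathbf 1\{X_{s'}=0\}\,ds'$ be the training time that remains on the target. Given retirement times $t_k\ge0$ with $t_0=0$, set

$$w_k(s)=\mathbf 1\{X_s=k,\ t(s)\ge t_k\}.\tag{7}$$

Define

$$M=\max_{x>0}\ x\operatorname{Cap}\big(\{k:R_{0k}\ge x\}\big)\in[1,K].\tag{8}$$

Finally, let $S\in\mathbb R^V$ solve the quadratic program

$$\min\mathcal E(S)\quad\text{subject to}\quad S_0=0,\quad S_k\ge\sqrt{R_{0k}}.\tag{9}$$

**Theorem 9** (main result; proved in Appendix F). *For every task graph,*

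$$M\le\Gamma\le2+\min\{K,\,36M\}.$$

*More precisely, for all $d$ and all information matrices, the schedule (7) satisfies*

$$\mathbb E\big[(\hat\theta_w-\theta_0)(\hat\theta_w-\theta_0)^\top\big]\preceq\begin{cases}(K+2)\,G,&\text{if }t_k=R_{0k},\\(36M+2)\,G,&\text{if }t_k=S_k^2.\end{cases}$$

*The lower bound already holds for diagonal information matrices.*

The quantity $M$ measures how much is gained by averaging a set of sources instead of using the closest member of that set. For independent discrepancies,

$$M=\max_j\sum_{k:\,\tau_k\ge\tau_j}\frac{\tau_j^2}{\tau_k^2}.$$

Equidistant sources give $K\le\Gamma\le K+2$. Sources at distances $\tau_k=2^k$ give $M\le4/3$, so the price is bounded however many there are. The constant in Theorem 8 is also sharp: a target midway between two sources has $M=2$, and hence $\Gamma=2$.

**Remark 10 (Misspecified graphs).** Suppose that the true discrepancies are centered Gaussian, with any joint covariance between $a$ and $a'$ times the assumed one, where $a\le1\le a'$. By (A1) and the proof of Lemma 2, the ratios in the upper bounds grow by at most $a'/a$.

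## V. Practical Algorithms

**Algorithm 1 (common Fisher information).**

1. Form $Q$ from the task graph and the sample sizes.
2. When time $s$ remains, give each sample of task $k$ the weight $(e^{-sQ})_{0k}/N_k$.

**Algorithm 2 (arbitrary Fisher information).**

1. Set $t_k=0$ if Theorem 8 applies. Otherwise use either choice in Theorem 9.
2. Simulate the walk from the target for time $T$.
3. Delete each visit to a task $k$ that occurs while $t(s)<t_k$.
4. Train on the remaining visits in reverse order, and return the last iterate.

Computing $R$ or diagonalizing $Q$ takes $O(K^3)$ operations, and (9) has $K$ variables. Both algorithms store one model and never form a Fisher matrix.

For multi-task learning, suppose that the condition of Theorem 8 holds for every choice of target, as it does for exchangeable tasks and paths. Train one model along the walk in forward time. The walk is reversible, so in stationarity its past, seen from the current task $k$, is a walk started at $k$. Conditional on the current task being $k$, the expected error on that task is therefore at most twice the optimum.

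## VI. Conclusion

Time-varying scalar weights reproduce the optimal matrix weights exactly under a common Fisher matrix. For arbitrary information matrices, they do so up to a factor that depends only on the task graph, and we have determined that factor up to a universal constant.

The results concern gradient flow in quadratic or locally quadratic models, with no limit on the run length, and we report no experiments. As in [1], the theory takes task similarity as given. Learning it from data is a separate problem [23].

## Appendix A: Proof of Lemma 2 and a Risk Formula

Throughout the appendices, $L$ acts on the task index. Fix $v\in\mathbb R^d$, and let $U=(U_k)_{k\in V}$ satisfy $\sum_kH_kU_k=v$. Then

$$\sum_kU_k^\top b_k-v^\top\theta_0=\langle U,\xi\rangle+\langle\mathbf HU-e_0\otimes v,\delta\rangle.$$

The components of $\mathbf HU-e_0\otimes v$ sum to zero. Hence this error has second moment

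$$\mathcal V(U)=\langle U,\mathbf HU\rangle+\|\mathbf HU-e_0\otimes v\|_*^2.\tag{A1}$$

Let $U^*=(L+\mathbf H)^{-1}(e_0\otimes v)$. Then $\mathbf HU^*-e_0\otimes v=-LU^*$, so $\sum_kH_kU_k^*=v$ and

$$\mathcal V(U^*)=\langle U^*,\mathbf HU^*\rangle+\mathcal E(U^*)=v^\top Gv.\tag{A2}$$

Since $U^*$ is linear in $v$, it defines an estimator with error covariance $G$ for every $\theta_0$.

For the converse, give $\theta_0$ the prior $\mathcal N(0,\epsilon^{-1}I)$. The posterior of all the parameters is Gaussian with precision $L+\mathbf H+\epsilon e_0e_0^\top\otimes I$. As $\epsilon\to0$, the Bayes risk tends to $\frac12\operatorname{tr}(JG)$. This proves the lemma. ∎

Two further identities will be needed. First, put $Y=U^*-U$. The components of $\mathbf HY$ sum to zero, so the cross term $\langle Y,\mathbf HU^*\rangle-\langle\mathbf HY,L^+LU^*\rangle$ vanishes. Therefore

$$\mathcal V(U)=v^\top Gv+\langle Y,\mathbf HY\rangle+\|\mathbf HY\|_*^2.\tag{A3}$$

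Second, let $u(s)=\Phi(s)v$. Its norm is nonincreasing, and it tends to zero by admissibility. Along (3), we have $\frac d{ds}(u^\top\theta)=-\sum_kw_ku^\top b_k$. Integrating and letting $T\to\infty$ gives

$$v^\top\hat\theta_w=\sum_kU_k^\top b_k,\qquad U_k=\int_0^\infty w_k(s)u(s)\,ds,\qquad\sum_kH_kU_k=v.\tag{A4}$$

The mean squared error of a schedule in direction $v$ is thus $\mathbb E\,\mathcal V(U)$. In particular, lower bounds need only be proved for deterministic schedules.

## Appendix B: Proof of Proposition 3

The task parameters lie in the parameter set with probability tending to one, and the loss is bounded. The complementary event can therefore be ignored. By Taylor's theorem and the law of large numbers,

$$\ell_k(\theta^\circ+h/\sqrt n)-\ell_k(\theta^\circ)=\tfrac12h^\top H_kh-b_{k,n}^\top h+o_P(1)\tag{B1}$$

in $C^1$ on compact sets. The central limit theorem gives $b_{k,n}\Rightarrow\mathcal N(H_kh_k,H_k)$.

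*(a)* In the coordinate $h$, the flow has weights $w$. By (B1) and Grönwall's inequality, it differs by $o_P(1)$ on $[0,T]$ from the quadratic flow driven by $b_{k,n}$. The initial point is $O_P(1)$ and enters through $\Phi(T)^\top$, which tends to zero. Also, $nD$ converges to $\frac12(h-h_0)^\top J(h-h_0)$ uniformly on compact sets. The claim follows by bounded convergence, followed by monotone convergence in $A$.

*(b)* By compactness and identifiability, the truncated loss differs from the truncated quadratic loss by $o(1)$, uniformly over all estimates and bounded $h_0$. Take the Gaussian prior of Appendix A, conditioned on a ball of radius $c$. By (B1), the posterior is within $o_P(1)$ in total variation of the Gaussian posterior conditioned on that ball. The expected effect of the conditioning vanishes as $c\to\infty$.

By Anderson's lemma [24, Lemma 8.5], the mean of a Gaussian posterior minimizes the expected truncated quadratic loss. The limit is therefore at least $\mathbb E\min\{A,\frac12Z^\top JZ\}$, where $Z$ is centered Gaussian with covariance tending to $G$ as $\epsilon\to0$. Let $\epsilon\to0$ and $A\to\infty$. ∎

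## Appendix C: Proofs of Theorems 4 and 5

Let $v$ be a unit eigenvector of $J$ with eigenvalue $\lambda$. For a normalized schedule, $u(s)=e^{-\lambda s}v$. Hence $H_kU_k=f_k(\lambda)v$, where

$$f(\lambda)=\int_0^\infty\lambda e^{-\lambda s}\alpha(s)\,ds.$$

By (A1),

$$\mathcal K(\hat\theta_w)=\frac12\sum_i\kappa_{\lambda_i}(f(\lambda_i)),\qquad\kappa_\lambda(a)=\sum_k\frac{a_k^2}{N_k}+\lambda\|a-e_0\|_*^2.\tag{C1}$$

By (A3), the unique minimizer of $\kappa_\lambda$ subject to $\sum_ka_k=1$ corresponds to $U^*$. It is

$$a^*(\lambda)^\top=\lambda e_0^\top(\lambda I+Q)^{-1}=\int_0^\infty\lambda e^{-\lambda s}\,e_0^\top e^{-sQ}\,ds.\tag{C2}$$

Each row of $e^{-sQ}$ is a probability vector, so (6) is a normalized schedule. By (C2), it has $f=a^*$. Any deterministic normalized schedule that is optimal for all $J$ has the same Laplace transform. This proves Theorem 5(a).

In (b), the eigendirections are independent one-dimensional problems, with $\kappa_\lambda$ replaced by $\kappa_{\psi(\lambda)}$. The argument of Appendix A shows that the optimal coefficients are $a^*(\psi(\lambda))$. Let $Z$ be an independent exponential variable of rate $\lambda$. Then

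$$\mathbb P(E_Z>t)=\mathbb P(\Sigma_t<Z)=e^{-t\psi(\lambda)}.$$

Consequently $f(\lambda)^\top=\mathbb E\,e_0^\top e^{-E_ZQ}=a^*(\psi(\lambda))^\top$, as required.

For $K=1$, the chain has rates $1/(N_0\tau^2)$ and $1/(N_1\tau^2)$, so (6) becomes (4). Minimizing $(1-a_1)^2/N_0+a_1^2(1/N_1+\lambda\tau^2)$ gives (5). ∎

## Appendix D: Proof of Proposition 6

*Upper bound.* The function $\kappa^*(\lambda)=\kappa_\lambda(a^*(\lambda))$ increases continuously from $1/N$ to $1/N_0$. Choose $\infty=\mu_0>\mu_1>\dots>\mu_m=0$ with $\kappa^*(\mu_j)=\rho^{-j}/N_0$, and put $a^*(\infty)=e_0$.

Set $\alpha(s)=a^*(\mu_j)$ whenever $\mu:=1/(2s)$ lies in $(\mu_{j+1},\mu_j]$. Then $\kappa_\mu(\alpha(s))\le\rho^{-j}/N_0\le\rho\kappa^*(\mu)$. Applying the inequality $\kappa_\lambda\le\max\{1,\lambda/\mu\}\kappa_\mu$ in both directions gives

$$\kappa_\lambda(\alpha(s))\le\rho\max\{2\lambda s,(2\lambda s)^{-1}\}\,\kappa^*(\lambda).$$

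Since $\sqrt{\kappa_\lambda}$ is convex, Jensen's inequality yields

$$\sqrt{\frac{\kappa_\lambda(f(\lambda))}{\rho\,\kappa^*(\lambda)}}\le\int_0^\infty\max\{2z,(2z)^{-1}\}^{1/2}e^{-z}\,dz=\sqrt{\pi/2}+e^{-1/2}<\sqrt{3.5}.$$

*Lower bound.* Take a star with $\tau_k^2=\Lambda^{2k-1}$ and $N_0+\dots+N_j=\rho^jN_0$. Let $J$ have eigenvalue $\Lambda^{-2j}$ with multiplicity $\rho^j$, for $j=0,\dots,m$.

As $\Lambda\to\infty$, the bias coefficient $\Lambda^{-2j}\tau_k^2$ tends to $0$ for $k\le j$ and to $\infty$ for $k>j$. Hence $2N_0\mathcal K^*\to m+1$.

Consider $m$-stage schedules with bounded error along a sequence $\Lambda\to\infty$. Each $f(\Lambda^{-2j})$ is a convex combination of the $m$ stage mixtures. Pass to a subsequence on which all mixtures and combination coefficients converge.

Bounded error forces the $j$th limit of $f$ to be supported on $\{0,\dots,j\}$. By Cauchy–Schwarz, eigenspace $j$ then contributes at least $1$ to $2N_0\mathcal K$ in the limit.

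There are $m+1$ indices and only $m$ limiting mixtures. Some $j$ is therefore not the largest support index of any mixture. By nonnegativity, the $j$th limit is supported on $\{0,\dots,j-1\}$, so it contributes at least $\rho$. The total is at least $m+\rho$. ∎

## Appendix E: Proof of Theorem 8

We treat the general schedule (7), since the computation is reused in Appendix F. Call task $k$ *active* at time $s$ if $t(s)\ge t_k$.

**Admissibility.** All tasks are active after an almost surely finite stopping time. In each later unit interval, the walk visits every task with positive probability. On that event, the propagator over the interval has norm below one. Indeed, a solution of constant norm must be constant and must lie in $\bigcap_k\ker H_k=\{0\}$.

The propagator is always a contraction, and there are finitely many starting states. Its conditional expected norm is therefore uniformly below one. The Markov property now gives $\int_0^\infty\|\Phi\|\,ds<\infty$ almost surely.

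**A potential.** Fix $v$ and define

$$Y_k(s)=U_k^*-\int_0^sw_ku\,ds',\qquad\sigma=\mathbf HY-e_{X_s}\otimes u,\qquad F=\langle Y,\mathbf HY\rangle+\|\sigma\|_*^2.$$

We have $\sum_kH_kY_k=u$, so the components of $\sigma$ sum to zero. By (A2)–(A4),

$$F(0)=v^\top Gv,\qquad\mathbb E\big(v^\top(\hat\theta_w-\theta_0)\big)^2=v^\top Gv+\mathbb EF(\infty).\tag{E1}$$

Write $\mathcal A$ for the drift of a process, meaning its derivative between jumps plus its expected jump per unit time. All processes below are bounded on bounded time intervals, so Dynkin's formula applies. Put $\gamma_k=\sum_jc_{kj}R_{kj}$.

Suppose that $X_s=k$. Between jumps, $\sigma$ is constant. If $k$ is active, then $F'=-2u^\top H_kY_k$. If $k$ is inactive, then $F'=0$. In that case $k$ was also inactive at every smaller value of $s$, so $Y_k=U_k^*$.

A jump to $j$ adds $(e_k-e_j)\otimes u$ to $\sigma$. Since $\sum_jc_{kj}(e_k-e_j)=Le_k$, the jumps contribute

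$$2\langle L^+\sigma,Le_k\otimes u\rangle+\gamma_k|u|^2=2\sigma_k^\top u+\gamma_k|u|^2=2u^\top H_kY_k+(\gamma_k-2)|u|^2.$$

Adding the two contributions gives

$$\mathcal AF=(\gamma_k-2)|u|^2+2\cdot\mathbf 1\{k\text{ inactive}\}\,u^\top H_kU_k^*.\tag{E2}$$

At active tasks, the information matrices have canceled. The remaining coefficient is $-2$ times the resistance curvature of [19].

Next, expanding the square gives $R_{lj}-R_{lk}=R_{kj}+2\langle e_l-e_k,L^+(e_k-e_j)\rangle$. Summing against $c_{kj}$ yields the known identity

$$\sum_jc_{kj}(R_{lj}-R_{lk})=\gamma_k-2+2\cdot\mathbf 1\{k=l\}.\tag{E3}$$

**Conclusion.** In Theorem 8, every task is always active. Put $\beta_k=(Rq)_0-(Rq)_k\ge0$. By (E2) and (E3),

$$\mathcal A\big(F+\beta_{X_s}|u|^2\big)=-2q_k|u|^2-2\beta_ku^\top H_ku\le0.$$

Since $\beta_0=0$, Fatou's lemma gives $\mathbb EF(\infty)\le F(0)$. The theorem follows from (E1). ∎

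## Appendix F: Proof of Theorem 9

### Step 1: Removing the inactive tasks

Assume $t_k\ge R_{0k}$, which holds for both choices in the theorem. Let $B_t=\{k:t_k>t\}$, and let $\mathbf H^t$ be $\mathbf H$ with the blocks in $B_t$ set to zero. Define $h(t)$ and $r(t)$ by

$$h_0=0,\qquad\big((L+\mathbf H^t)h\big)_k=\mathbf 1\{k\in B_t\}H_kU_k^*\quad(k\ne0),\qquad r=-(Lh)_0.$$

This system has a unique solution because $L$ is positive definite on functions vanishing at $0$. With $t=t(s)$, consider

$$\Psi=F+(t-R_{0X_s})|u|^2+2h_{X_s}(t)^\top u.$$

The function $h(t)$ takes finitely many values. It changes only while $X_s=0$, where the last term of $\Psi$ is zero.

At $X_s=k$, that last term has drift $-2u^\top((L+\mathbf H^t)h)_k$. For $k\ne0$, this cancels the second term of (E2). For $k=0$, it equals $2r^\top u$. Using (E3) with $l=0$, we obtain

$$\mathcal A\Psi=\mathbf 1\{k=0\}\big(2r^\top u-|u|^2\big)-2(t-R_{0k})\,u^\top H_k^tu\le\mathbf 1\{k=0\}\,|r(t)|^2.$$

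The inequality holds because $H_k^t=0$ unless $t\ge t_k\ge R_{0k}$.

Now $\Psi(0)=F(0)$, and $\Psi$ is bounded below. Since $u\to0$, we also have $\liminf_{s\to\infty}\Psi\ge F(\infty)$. Fatou's lemma and (E1) give

$$\mathbb E\big(v^\top(\hat\theta_w-\theta_0)\big)^2\le2v^\top Gv+\int_0^\infty|r(t)|^2dt.\tag{F1}$$

By (A2), $\mathcal E(U^*)\le v^\top Gv$. It therefore suffices to bound the integral by $K\mathcal E(U^*)$ for the first choice of $t_k$, and by $36M\mathcal E(U^*)$ for the second.

### Step 2: A dual formula

Fix $t$, and choose a unit vector $z$ with $r^\top z=|r|$. Let $\phi$ solve

$$\phi_0=z,\qquad\big((L+\mathbf H^t)\phi\big)_k=0\quad(k\ne0).$$

By symmetry,

$$0=\langle h,(L+\mathbf H^t)\phi\rangle=-|r|+\sum_{k\in B_t}\phi_k^\top H_kU_k^*.$$

Since $H_kU_k^*=-(LU^*)_k$ for $k\ne0$, this says

$$|r(t)|=-\mathcal E(U^*,\mathbf 1_{B_t}\phi).\tag{F2}$$

For $k\ne0$, positivity of $H_k^t$ gives $\sum_jc_{kj}|\phi_k|\le\sum_jc_{kj}|\phi_j|$. The maximum principle then implies $|\phi_k|\le1$ for all $k$.

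Let $\chi$ be any scalar function with $\chi_0=0$. Testing the equation for $\phi$ against $\chi^2\phi$ gives $\mathcal E(\chi^2\phi,\phi)\le0$. On each edge,

$$|\chi_j\phi_j-\chi_k\phi_k|^2=(\chi_j^2\phi_j-\chi_k^2\phi_k)^\top(\phi_j-\phi_k)+(\chi_j-\chi_k)^2\phi_j^\top\phi_k.$$

Summing against the conductances yields the Caccioppoli-type inequality

$$\mathcal E(\chi\phi)\le\mathcal E(\chi).\tag{F3}$$

### Step 3: The bound $K+2$

Let $t_k=R_{0k}$. By (F2), (F3) and Cauchy–Schwarz, $|r(t)|^2\le\mathcal E(U^*)\,\mathcal E(\mathbf 1_{B_t})$. The triangle inequality for $R$ and Foster's theorem give

$$\int_0^\infty\mathcal E(\mathbf 1_{B_t})\,dt=\sum_{j<k}c_{jk}|R_{0j}-R_{0k}|\le\sum_{j<k}c_{jk}R_{jk}=K.$$

### Step 4: The bound $36M+2$

Let $t_k=S_k^2$. For an edge $e=\{j,k\}$, write $S_e^-\le S_e^+$ for the two values of $S$. Say that $e$ *crosses* $x$ if $S_e^-\le x<S_e^+$. We first show that, for $x>0$,

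$$\Omega(x):=\sum_{e\text{ crosses }x}c_e(S_e^+-S_e^-)\le\frac{2M}x.\tag{F4}$$

The optimality conditions of (9) state that $(LS)_k\ge0$ for $k\ne0$, with equality unless $S_k=\sqrt{R_{0k}}$. Let

$$A_x=\{k:S_k=\sqrt{R_{0k}}>x\}.$$

By (8), $\operatorname{Cap}(A_x)\le M/x^2$. Let $p^x$ be the minimizer defining this capacity, and let $\nu^x=Lp^x$ on $V\setminus\{0\}$. Then

$$\Omega(x)=\mathcal E(S,\mathbf 1_{\{S>x\}})=\sum_{k\in A_x}(LS)_k\le\mathcal E(S,p^x)=\sum_{k\in A_x}S_k\nu^x_k.$$

The last sum equals $x\,\nu^x(A_x)+\int_x^\infty\nu^x(A_y)\,dy$. For $y\ge x$, we have $p^x=1$ on $A_y$, and so

$$\nu^x(A_y)\le\mathcal E(p^x,p^y)=\operatorname{Cap}(A_y)\le M/y^2.$$

This proves (F4).

Now put $t=x^2$, so that $B_t=\{S>x\}$. Define the edge energies $\varepsilon_e=c_e|U_j^*-U_k^*|^2$ and $\eta_e=c_e|\phi_j-\phi_k|^2$. Splitting (F2) into crossing and interior edges gives $|r(x^2)|\le I_1+I_2$, where

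$$I_1=\sum_{e\text{ crosses }x}\sqrt{c_e\varepsilon_e},\qquad I_2=\sum_{e:\,S_e^->x}\sqrt{\varepsilon_e\eta_e}.$$

By Cauchy–Schwarz and (F4),

$$I_1^2\le\frac{2M}x\sum_{e\text{ crosses }x}\frac{\varepsilon_e}{S_e^+-S_e^-}.\tag{F5}$$

For $I_2$, apply (F3) with $\chi=\min\{S^2/y^2,1\}$, where $y>0$. Cauchy–Schwarz on each interval $[S_e^-,S_e^+]$, followed by (F4), gives

$$\sum_{e:\,S_e^->y}\eta_e\le\mathcal E(\chi\phi)\le\mathcal E(\chi)\le\int_0^y\Big(\frac{2\zeta}{y^2}\Big)^2\Omega(\zeta)\,d\zeta\le\frac{4M}{y^2}.$$

Consequently,

$$\sum_{e:\,S_e^->x}S_e^-\eta_e\le\frac{4M}{x}+\int_x^\infty\frac{4M}{y^2}\,dy=\frac{8M}x.$$

Another use of Cauchy–Schwarz yields

$$I_2^2\le\frac{8M}x\sum_{e:\,S_e^->x}\frac{\varepsilon_e}{S_e^-}.\tag{F6}$$

Integrated against $dt=2x\,dx$, the right sides of (F5) and (F6) are at most $4M\mathcal E(U^*)$ and $16M\mathcal E(U^*)$. Minkowski's inequality gives $\int_0^\infty|r|^2dt\le36M\mathcal E(U^*)$. This completes both upper bounds.

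### Step 5: The lower bound

Let $x$ attain the maximum in (8), and put $B=\{k:R_{0k}\ge x\}$. Fix an integer $n>K^2$ and a number $\Lambda>1$. Index the coordinates by $i\in\{1,\dots,n\}^B$. Take

$$J=I,\qquad H_k=\operatorname{diag}(\Lambda^{i_k})\ \text{ for }k\in B,\qquad H_k=0\ \text{ otherwise.}$$

The coordinates decouple. In each of them, the reciprocal of the optimal mean squared error is

$$\min_{f_0=1}\Big\{\mathcal E(f)+\sum_{k\in B}\Lambda^{i_k}f_k^2\Big\}.$$

As $\Lambda\to\infty$, this tends to $\operatorname{Cap}(B)$, uniformly in $i$.

Now take any deterministic admissible schedule, which may depend on $n$ and $\Lambda$. Put $W_k(s)=\int_0^sw_k$. For a given coordinate $i$, put $y_k=\Lambda^{i_k}W_k$. By (A1) and (A4), the mean squared error in this coordinate is at least $\|a-e_0\|_*^2$, where

$$a_k=\int_0^\infty e^{-\sum_{j\in B}y_j(s)}\,dy_k(s)$$

is a probability vector on $B$.

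By admissibility, there is a first time $s^*$ at which some $y_k$ equals $\sqrt\Lambda$. Call $i$ *separated* if $y_j(s^*)\le\Lambda^{-1/2}$ for all other $j\in B$. In that case,

$$a_k\ge e^{-K/\sqrt\Lambda}\big(1-e^{-\sqrt\Lambda}\big).$$

The error in a separated coordinate is therefore at least $R_{0k}-o(1)\ge x-o(1)$, uniformly over schedules.

If $i$ is not separated, then some $j\ne k$ satisfies $\Lambda^{-1/2}<\Lambda^{i_j}W_j(s^*)\le\Lambda^{1/2}$. The time $s^*$ is determined by $(k,i_k)$, since it is the first time that $W_k=\Lambda^{1/2-i_k}$. Given $(j,k,i_k)$, at most one value of $i_j$ satisfies the two inequalities. Hence at most a fraction $K^2/n$ of the coordinates fail to be separated.

Every schedule thus satisfies

$$\frac{\mathcal K(\hat\theta_w)}{\mathcal K^*}\ge\Big(1-\frac{K^2}n\Big)\big(x\operatorname{Cap}(B)-o(1)\big).$$

Letting $\Lambda\to\infty$ and then $n\to\infty$ proves $\Gamma\ge M$. ∎
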